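\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}[Thrm]{Lemma}
\newtheorem{Cor}[Thrm]{Corollary}
\theoremstyle{remark}
\newtheorem{Assum}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ol}{\overline}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Convergence Criteria and Rates for Sobolev-Mercer Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Theta\subset\R^d$ be bounded and open, and let $0\le k\le r$ be integers. Rademacher recently proved that the $H^k(\Theta)$-eigenfunction expansion of a positive definite $C^{k,k}$ kernel converges uniformly, together with its derivatives. We determine how much of this remains true without positive definiteness. For $|\alpha|,|\beta|\le r$, the $(\alpha,\beta)$-derivative of the expansion converges uniformly for every symmetric $C^{r,r}$ kernel if and only if
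$\|\partial^\alpha f\|_\infty\|\partial^\beta f\|_\infty\le C\|f\|_{H^k}\|f\|_{C^r}$ for all $f\in C^r(\ol\Theta)$.
The criterion needs no assumption on the boundary. In the same generality we bound the remainder in terms of the first omitted eigenvalue, for symmetric and for positive definite kernels, and show that both bounds have the best possible order over their class. On sets with the cone property we find the exact ranges of uniform and of absolute uniform convergence, with all endpoints. On such sets the expansions of all symmetric $C^{k,k}$ kernels converge uniformly if and only if $k\ge d/4$; the known sufficient condition was $k>d$. We also obtain there the worst-case uniform mean square rates of Karhunen-Lo\`eve expansions in $H^k$.
\end{abstract}

\section{Introduction}

Mercer's theorem \cite{Mercer} uses positive definiteness to pass from mean square convergence of an eigenfunction expansion to uniform convergence. For indefinite kernels, smoothness has to take over this role. We determine how much smoothness is required when the expansion is formed in a Sobolev space, and how fast the expansion then converges. We first recall the results to be improved.

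\paragraph{Mercer's theorem in Sobolev spaces}
Let $\Theta\subset\R^d$ be bounded and open. Rademacher \cite{Rad} associates with a symmetric kernel $h$ the operator $[T_{h,k}f](y)=\la h(\cdot,y),f\ra_{H^k}$ on $H^k(\Theta)$. Its eigenvalues $\lambda_j$, ordered by decreasing modulus, and its $H^k$-orthonormal eigenfunctions $e_j$ give the expansions
\begin{equation}\label{Eq:Exp}
\partial^{[\alpha,\beta]}h(x,y)\sim\sum_j\lambda_j\,e_j^{[\alpha]}(x)\,e_j^{[\beta]}(y),
\end{equation}
where square brackets denote classical derivatives. His refined Mercer theorem \cite[Theorem 3.6]{Rad} states that \eqref{Eq:Exp} converges uniformly for $|\alpha|,|\beta|\le k$ if $h$ is positive definite and of class $C^{k,k}$. If $\Theta$ has the cone property and $|\alpha|,|\beta|<k-d/2$, the remainder after $m$ terms is $O(\sum_{j>m}\lambda_j)$ \cite[Corollary 3.8]{Rad}. For indefinite kernels in the larger class $H^{k,k}$ he obtains uniform convergence, again under a cone condition, if $|\alpha|+|\beta|<k-d$, with remainder $O((\sum_{j>m}\lambda_j^2)^{1/2})$ \cite[Theorem 3.4]{Rad}.

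\paragraph{Karhunen-Lo\`eve representation}
If $h$ is the covariance of a centred random field $X$, the same eigenfunctions give the Karhunen-Lo\`eve (KL) expansion $X=\sum_j\la X,e_j\ra_{H^k}e_j$. Its truncations minimise the mean square error in $H^k$. Their pointwise mean square error is the remainder of \eqref{Eq:Exp} on the diagonal, so estimates for that remainder apply directly to $X$ and its derivatives.

\paragraph{Relevant literature}
Most earlier work concerns $k=0$. On an interval, Hammerstein \cite{Ham} proved uniform convergence for indefinite kernels under an integrated Lipschitz condition, and Smithies \cite{Smi} gave conditions for almost everywhere convergence. Jeong and Townsend \cite{JT} review these results, give continuous symmetric kernels with divergent expansions, and prove almost everywhere convergence under a bounded variation condition. For positive definite kernels, term-wise differentiation is due to Kadota \cite{Kad}, and Reade \cite{Reade} obtained eigenvalue estimates from smoothness. Steinwart and Scovel \cite{SS} related Mercer expansions to real interpolation spaces.

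Closest to our method are Hackbusch \cite{Hack} and Takhanov \cite{Tak}, who use Gagliardo-Nirenberg inequalities to bound truncation errors in the supremum norm. For positive definite $C^{2r}$ kernels on Lipschitz domains, Takhanov obtains remainders of order $(\sum_{j>m}\lambda_j)^{r/(r+d)}$ and $(\sum_{j>m}\lambda_j^2)^{r/(2r+d)}$. Ali and Nouy \cite{AN} study the $H^1$-error of singular value decompositions formed in $L^2$ and in stronger norms. We are not aware of an earlier necessary and sufficient condition for the uniform convergence of \eqref{Eq:Exp} on the classes $C^{r,r}$.

\paragraph{Contributions and outline}
We let the smoothness $r$ of the kernel be any integer $r\ge k$ and consider all $|\alpha|,|\beta|\le r$. After the preliminaries in Section \ref{Sec:Prelim}, Sections \ref{Sub:Upper} and \ref{Sub:Criterion} treat an arbitrary bounded open set. Theorem \ref{Thm:Upper} contains the uniform convergence asserted by the refined Mercer theorem, adds a rate that depends on the spectrum only through $|\lambda_{m+1}|$, and gives a corresponding estimate for all symmetric kernels. By Theorem \ref{Thm:Lower} both rates are optimal, in the sense that they fail for some kernel of the class once they are multiplied by a prescribed null sequence. This leads to our main result, Theorem \ref{Thm:Criterion}: the series \eqref{Eq:Exp} converges uniformly for every symmetric $h\in C^{r,r}$ if and only if
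\begin{equation}\label{Eq:GN}
\|f^{[\alpha]}\|_\infty\,\|f^{[\beta]}\|_\infty\le C\,\|f\|_{H^k}\,\|f\|_{C^r}\qquad\text{for all }f\in C^r(\ol\Theta).
\end{equation}

In Section \ref{Sub:Cone} we assume the cone property. With $s^*=r+k-d/2$, Theorem \ref{Thm:Cone} says that the following holds for the class of all symmetric $C^{r,r}$ kernels.
\begin{center}
\begin{tabular}{lcc}
\hline
 & uniform convergence & absolute uniform convergence\\
\hline
$|\alpha|+|\beta|<s^*$ & yes & yes\\
$|\alpha|+|\beta|=s^*$ and $|\alpha|,|\beta|<r$ & yes & if and only if $r>k+d$\\
all other cases & can fail & can fail\\
\hline
\end{tabular}
\end{center}
For $r=k$ and $\alpha=\beta=0$, the sufficient condition $k>d$ is thus replaced by the exact condition $k\ge d/4$. Moreover, the uniform convergence in the refined Mercer theorem extends to all symmetric $C^{r,r}$ kernels precisely when $r\ge k+d/2$. Corollary \ref{Cor:Rates} gives the optimal rates in terms of $m$, and Section \ref{Sec:KL} applies them to random fields.

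\section{Preliminaries}\label{Sec:Prelim}

Throughout, $\Theta\subset\R^d$ is non-empty, bounded and open, $0\le k\le r$ are integers, and $\alpha,\beta$ are multi-indices with $|\alpha|,|\beta|\le r$. All functions are real valued. We put
\begin{equation}\label{Eq:Param}
\sigma=k-\frac d2,\qquad s^*=r+\sigma,\qquad \nu=\frac12+\frac{2(r-k)}d,\qquad \nu_+=\nu+\frac12=\frac{2(r-\sigma)}d .
\end{equation}
We write $(u\otimes v)(x,y)=u(x)v(y)$, and $\BB_\rho(x)$ for an open ball. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\paragraph{Function spaces}
Let $H=H^k(\Theta)$, with $\la f,g\ra=\sum_{|\gamma|\le k}\int_\Theta\partial^\gamma f\,\partial^\gamma g$. Orthogonality refers to this inner product. Let $E=C^r(\ol\Theta)$ be the Banach space of functions whose derivatives up to order $r$ are uniformly continuous on $\Theta$, with $\|f\|_E=\max_{|\gamma|\le r}\|f^{[\gamma]}\|_\infty$. Similarly, $C^{r,r}$ consists of the kernels for which $\partial^{[\gamma,\gamma']}h=\partial_x^\gamma\partial_y^{\gamma'}h$ is uniformly continuous on $\Theta\times\Theta$ for all $|\gamma|,|\gamma'|\le r$. The largest supremum norm of these derivatives is denoted by $\|h\|_{r,r}$. All derivatives are extended continuously to the closure.

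For $x\in\ol\Theta$ and $|\gamma|\le r$, define $\ell_x^\gamma\in E'$ by $\ell^\gamma_x(f)=f^{[\gamma]}(x)$. Let $J\colon E\to H$ be the inclusion, which is bounded and injective, and let $J'\colon H\to E'$ be given by $(J'g)(f)=\la f,g\ra$.

\paragraph{Operator theory}
For symmetric $h\in C^{r,r}$ we write $T=T_{h,k}$. This operator is self-adjoint and Hilbert-Schmidt, it determines $h$, and it is nuclear if $h$ is positive definite \cite[Section 3.1 and Corollary 3.7]{Rad}. Its non-zero eigenvalues are listed with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\dots$, with ties broken arbitrarily. The orthonormal eigenfunctions $e_j$ belong to $E$ by Lemma \ref{Lem:Form} below. We set
\[
h_m=\sum_{j\le m}\lambda_j\,e_j\otimes e_j,\qquad \mu_m=|\lambda_{m+1}|,\qquad
\Delta_m=\Delta_m^{\alpha,\beta}=\|\partial^{[\alpha,\beta]}(h-h_m)\|_\infty .
\]
If $T$ has finite rank, then $h_m=h$ eventually, so we always assume infinite rank. We say that \eqref{Eq:Exp} converges \emph{absolutely and uniformly} if the series of absolute values converges uniformly. The singular values of a compact operator $A$ are denoted by $s_n(A)$.

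\paragraph{Interpolation moduli}
For $t>0$ let
\[
U_t=\{f\in E\mid \|f\|_H\le1,\ t\|f\|_E\le1\},\qquad K_\alpha(t)=\sup_{f\in U_t}\|f^{[\alpha]}\|_\infty .
\]
Then $0<K_\alpha(t)\le1/t$, the function $K_\alpha(t)$ is non-increasing, and $tK_\alpha(t)$ is non-decreasing. Our rates are
\begin{equation}\label{Eq:Phi}
\Phi(t)=t\,K_\alpha(t)K_\beta(t),\qquad \Phi_+(t)=t\,K_\alpha(\sqrt t)K_\beta(\sqrt t).
\end{equation}
We have $\Phi(t)\le1/t$ and $\Phi_+(t)\le1$. The monotonicity properties give
\begin{equation}\label{Eq:Doubling}
\min(a,1/a)\,\Phi(t)\le\Phi(at)\le\max(a,1/a)\,\Phi(t)\qquad(a>0),
\end{equation}
and the same for $\Phi_+$.

\paragraph{Sobolev embeddings}
The following condition is imposed only where stated.

\begin{Assum}[Cone property]
There is a finite circular cone such that every point of $\Theta$ is the vertex of a congruent cone contained in $\Theta$.
\end{Assum}

\begin{Rem}[Extensions]\label{Rem:Ext}
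By a theorem of Gagliardo \cite[Theorem 4.8]{Adams}, a bounded open set with the cone property is a finite union of open sets $\Theta_i$ with Lipschitz boundary. Each $\Theta_i$ has a linear extension operator that is bounded from $W^{n,p}(\Theta_i)$ to $W^{n,p}(\R^d)$ for all $n\in\N_0$ and $1\le p\le\infty$ \cite[Chapter VI, Theorem 5]{Stein}. For $r>k$ it follows that the inclusion $R\colon H^r(\Theta)\to H$ satisfies
\begin{equation}\label{Eq:Widths}
s_n(R)\le Cn^{-(r-k)/d}.
\end{equation}
Indeed, cut off the extensions of the $f|_{\Theta_i}$ and regard them as functions on a large torus. The vanishing of their Fourier coefficients up to frequency $M$ amounts to $O(M^d)$ linear conditions on $f$, and it implies $\|f\|_H\le CM^{k-r}\|f\|_{H^r}$.
\end{Rem}

\section{Sobolev-Mercer Expansions}

We regard the remainder $h-h_m$ as a bilinear form on $E'$. On $J'H$ this form has norm $\mu_m$. We therefore split each point evaluation into a part in $J'H$ and a part that is small in $E'$.

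\subsection{Remainder Estimates}\label{Sub:Upper}

\begin{Lem}\label{Lem:Form}
Let $h\in C^{r,r}$ be symmetric. Then $[B\ell](y)=\ell(h(\cdot,y))$ defines a compact operator $B\colon E'\to E$ with $\|B\|\le\|h\|_{r,r}$ and $BJ'=T$. The bilinear form $Q(\ell,\ell')=\ell'(B\ell)$ is symmetric, and
\[
Q(\ell_x^\alpha,\ell_y^\beta)=\partial^{[\alpha,\beta]}h(x,y).
\]
If $h$ is positive definite, then $Q(\ell,\ell)\ge0$ for all $\ell\in E'$.
\end{Lem}

\begin{proof}
By the Hahn-Banach and Riesz theorems, each $\ell\in E'$ can be written as $\ell(f)=\sum_{|\gamma|\le r}\int f^{[\gamma]}d\pi_\gamma$, with signed measures on $\ol\Theta$ such that $\sum_\gamma\|\pi_\gamma\|=\|\ell\|$. The maps $x\mapsto\partial^{[\gamma,0]}h(x,\cdot)$ are continuous from $\ol\Theta$ to $E$, and
\[
B\ell=\sum_\gamma\int\partial^{[\gamma,0]}h(x,\cdot)\,d\pi_\gamma(x).
\]
Hence $B$ maps the unit ball into the closed absolutely convex hull of a compact subset of $E$ whose elements have norm at most $\|h\|_{r,r}$. This gives compactness and the norm bound. The identity $BJ'=T$ is the definition of $T$. Furthermore,
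\[
Q(\ell,\ell')=\sum_{\gamma,\gamma'}\iint\partial^{[\gamma,\gamma']}h(x,y)\,d\pi_\gamma(x)\,d\pi'_{\gamma'}(y),
\]
which yields the symmetry and the stated values. If $h$ is positive definite, difference quotients show that $Q(\ell,\ell)\ge0$ when all $\pi_\gamma$ have finite support in $\Theta$. The general case follows by Riemann sums, since the integrands are uniformly continuous.
\end{proof}

In particular, $T$ is compact from $H$ to $E$. The first part of the next lemma is the usual duality between Peetre's $J$- and $K$-functionals \cite{BL}.

\begin{Lem}\label{Lem:Split}
\begin{enumerate}
\item[(a)] For $x\in\ol\Theta$ and $t>0$ there are $g\in H$ and $\varrho\in E'$ with
\[
\ell_x^\alpha=J'g+\varrho,\qquad \|g\|_H+t^{-1}\|\varrho\|_{E'}\le K_\alpha(t).
\]
\item[(b)] If the seminorms $p,q$ are bounded on a convex set $U$, then $\sup_U pq\ge\frac19\sup_Up\,\sup_Uq$.
\end{enumerate}
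\end{Lem}

\begin{proof}
(a) Give $H\times E$ the norm $\max(\|\cdot\|_H,t\|\cdot\|_E)$. The functional $(f,f)\mapsto f^{[\alpha]}(x)$ on the diagonal has norm at most $K_\alpha(t)$. The two components of a Hahn-Banach extension are $g$ and $\varrho$.

(b) Let $f_1,f_2\in U$. If $q(f_1)\ge q(f_2)/3$, put $f=f_1$. Otherwise, if $p(f_2)\ge p(f_1)/3$, put $f=f_2$. In the remaining case put $f=(f_1+f_2)/2$. In each case $p(f)\ge p(f_1)/3$ and $q(f)\ge q(f_2)/3$.
\end{proof}

\begin{Thrm}[Quantitative Mercer theorem]\label{Thm:Upper}
Let $\Theta$ be bounded and open, and let $h\in C^{r,r}$ be symmetric.
\begin{enumerate}
\item[(a)] There are numbers $0<\eta_m\le\sqrt2\,\|J\|\,\|h\|_{r,r}$ with $\eta_m\to0$ such that
\[
\Delta_m\le\eta_m\,\Phi(\mu_m/\eta_m)\le\max(1,\eta_m^2)\,\Phi(\mu_m).
\]
\item[(b)] If $h$ is positive definite, then $\delta_m=\|h-h_m\|_{r,r}$ satisfies $\delta_m\le\|h\|_{r,r}$ and $\delta_m\to0$, and
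\[
\Delta_m\le\delta_m\,\Phi_+(\mu_m/\delta_m)\le\max(1,\delta_m)\,\Phi_+(\mu_m).
\]
\end{enumerate}
\end{Thrm}

\begin{proof}
Let $B_m,Q_m$ be the operator and form of $h-h_m$, and let $P_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$. Then $B_mJ'=T(I-P_m)$. For any symmetric $h$ put
\[
\delta_m=\|h-h_m\|_{r,r},\qquad \eps_m=\|T(I-P_m)\|_{H\to E},\qquad \eta_m=\max\{\eps_m,\sqrt{\mu_m\delta_m}\}.
\]

\emph{Step 1 (Decay of $\eta_m$).}
Let $P$ be the strong limit of the $P_m$, so that $T(I-P_m)=T(P-P_m)$. For any unit vectors $g_m$, the sequence $(P-P_m)g_m$ tends weakly to zero. As $T\colon H\to E$ is compact, $\eps_m\to0$.

Bessel's inequality for the functional $\ell\circ T(I-P_n)$ gives $\sum_{j>n}\lambda_j^2\ell(e_j)^2\le\eps_n^2\|\ell\|^2$. For $n\le m$ we infer that
\[
\mu_m\sum_{n<j\le m}|\lambda_j\ell(e_j)\ell'(e_j)|\le\eps_n^2\|\ell\|\,\|\ell'\|,
\]
and therefore
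\begin{equation}\label{Eq:Growth}
\mu_m\delta_m\le\mu_m\delta_n+\eps_n^2 .
\end{equation}
Letting first $m\to\infty$ and then $n\to\infty$ shows that $\eta_m\to0$. Since $\eps_m\le\eps_0\le\|J\|\|h\|_{r,r}$ and $\mu_m\le\|J\|^2\|h\|_{r,r}$, the case $n=0$ of \eqref{Eq:Growth} gives the stated bound on $\eta_m$.

\emph{Step 2 (Splitting).}
For $g,g'\in H$ and $\varrho,\varrho'\in E'$ we have
\[
|Q_m(J'g,J'g')|\le\mu_m\|g\|\|g'\|,\quad |Q_m(J'g,\varrho)|\le\eps_m\|g\|\|\varrho\|,\quad |Q_m(\varrho,\varrho')|\le\delta_m\|\varrho\|\|\varrho'\|.
\]
Take $t=\mu_m/\eta_m$, so that $t\eps_m\le\mu_m$ and $t^2\delta_m\le\mu_m$. Write $\ell_x^\alpha=J'g+\varrho$ and $\ell_y^\beta=J'g'+\varrho'$ as in Lemma \ref{Lem:Split}(a). Then
\[
|Q_m(\ell_x^\alpha,\ell_y^\beta)|\le\mu_m\big(\|g\|+t^{-1}\|\varrho\|\big)\big(\|g'\|+t^{-1}\|\varrho'\|\big)\le\mu_mK_\alpha(t)K_\beta(t).
\]
This is the first inequality in (a). The second follows from $K_\alpha(s/a)\le\max(1,a)K_\alpha(s)$.

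\emph{Step 3 (Positive definite kernels).}
Now $Q\ge0$, so all $\lambda_j$ are positive. For $\ell\in E'$ and $g=\sum_{j\le m}\ell(e_j)e_j$,
\[
Q_m(\ell,\ell)=Q(\ell,\ell)-\sum_{j\le m}\lambda_j\ell(e_j)^2=Q(\ell-J'g,\ell-J'g)\ge0 .
\]
Thus $0\le Q_m\le Q$, which gives $\delta_m\le\|h\|_{r,r}$, and $\sum_j\lambda_j\ell(e_j)^2\le\|h\|_{r,r}\|\ell\|^2$. By the Cauchy-Schwarz inequality, $B_m\ell=B\ell-\sum_{j\le m}\lambda_j\ell(e_j)e_j$ is a Cauchy sequence in $E$. Its limit is zero, because the symmetry of $Q_m$ gives $\|B_m\ell\|_H\le\eps_m\|\ell\|$. Hence the continuous functions $x\mapsto Q_m(\ell^\gamma_x,\ell_x^\gamma)$ decrease to zero on $\ol\Theta$. Dini's theorem and the Cauchy-Schwarz inequality for $Q_m$ yield $\delta_m\to0$.

The same inequality gives $Q_m(J'g,\ell)^2\le\mu_m\delta_m\|g\|^2\|\ell\|^2$, that is, $\eps_m^2\le\mu_m\delta_m$. So $t=\sqrt{\mu_m/\delta_m}$ in Step 2, and (b) follows.
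\end{proof}

\subsection{Optimality and the Convergence Criterion}\label{Sub:Criterion}

Both rates are attained, up to an arbitrarily slowly decaying factor, on every set $\Theta$. The proof is a gliding hump construction.

\begin{Thrm}\label{Thm:Lower}
Let $\Theta$ be bounded and open, and let $(\omega_m)$ be a positive null sequence.
\begin{enumerate}
\item[(a)] There is a symmetric $h\in C^{r,r}$ such that, for infinitely many $m$,
\[
\Delta_m\ge\omega_m\max\{\Phi(\mu_m),\Phi(m^{-\nu})\}.
\]
If $\Phi$ is unbounded, then $h$ can be chosen with $\sup_m\Delta_m=\infty$.
\item[(b)] There is a positive definite $h\in C^{r,r}$ such that, for infinitely many $m$,
\[
\Delta_m\ge\omega_m\max\{\Phi_+(\mu_m),\Phi_+(m^{-\nu_+})\}.
\]
\end{enumerate}
These lower bounds occur at indices with $|\lambda_m|=4|\lambda_{m+1}|$, so they do not depend on how ties are broken.
\end{Thrm}

\begin{proof}
Fix two disjoint balls $\BB,\BB'\subset\Theta$ of the same radius, and a function $\zeta\in C_c^\infty(\BB)$ that equals one on a smaller open ball $D$. Let $E_0=\{f\in E\mid f|_D=0\}$.

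\emph{Step 1 (Nearly extremal functions).}
We claim that for each finite-dimensional $F\subset E_0$ there is $c_F>0$ such that, for every $t\in(0,1]$, some $f\in U_t\cap E_0\cap F^\perp$ satisfies
\begin{equation}\label{Eq:Extremal}
\|f^{[\alpha]}\|_\infty\|f^{[\beta]}\|_\infty\ge c_FK_\alpha(t)K_\beta(t).
\end{equation}
Let $K_\alpha^F(t)$ be the supremum of $\|f^{[\alpha]}\|_\infty$ over $U_t\cap E_0\cap F^\perp$. If $f\in U_t$, then $(1-\zeta)f$ and the translate of $\zeta f$ to $\BB'$ both lie in $CU_t\cap E_0$. Hence $K_\alpha\le CK_\alpha^{\{0\}}$. If $f\in U_t\cap E_0$, its orthogonal projection onto $F$ has $E$-norm at most some constant $C_F$. Subtracting this projection gives
\[
K_\alpha^{\{0\}}(t)\le(1+C_F)K_\alpha^F(t)+C_F\qquad(0<t\le1).
\]
Also $K_\alpha^F(t)\ge K_\alpha^F(1)>0$, because $F^\perp$ contains a non-zero element of $C_c^\infty(\BB')$, and no derivative of such a function vanishes identically. Thus $K_\alpha^F\asymp K_\alpha$ on $(0,1]$, and likewise for $\beta$. Lemma \ref{Lem:Split}(b) now gives \eqref{Eq:Extremal}.

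\emph{Step 2 (One block).}
Let a finite-dimensional $F\subset E_0$, an open cube $D'\subset D$ and a number $b>0$ be given. Fix a four-dimensional space $Z\subset E_0\cap F^\perp$, and $A$ such that $\|\cdot\|_E\le A\|\cdot\|_H$ on $Z$. Let $N$ be a power of $2^d$. Divide $D'$ into $N$ congruent cubes and place a rescaled copy of one test function in each. After normalisation we obtain orthonormal functions $\varphi_1,\dots,\varphi_N$ with disjoint supports, orthogonal to $E_0$, such that
\[
\|\varphi_p\|_E\le CN^{(r-\sigma)/d}=CN^{\nu_+/2}.
\]
Let $W$ be the Sylvester-Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$, and satisfies $W^2=NI$.

For (a) put $t=\kappa N^{-\nu}$, where $\kappa\in(0,1]$ is fixed below. Take $f\in U_t$ from Step 1, applied to $F+Z$, and points $x,y\in\ol\Theta$ at which $|f^{[\alpha]}|$ and $|f^{[\beta]}|$ are maximal. Choose orthonormal $u,z\in Z$ annihilated by both $\ell_x^\alpha$ and $\ell_y^\beta$, and set
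\[
v=\kappa f+(1-\kappa^2\|f\|_H^2)^{1/2}z .
\]
Then $u,v\in E_0\cap F^\perp$ are orthonormal. Define
\[
G=t\,(2u\otimes v+2v\otimes u-3u\otimes u)+4tN^{-1/2}\sum_{p,q}W_{pq}\,\varphi_p\otimes\varphi_q .
\]
Since the $\varphi_p\otimes\varphi_q$ have disjoint supports,
\[
\|G\|_{r,r}\le4A\kappa+7A^2t+CtN^{\nu}\le C\kappa,
\]
with $C$ independent of $\kappa$ and $N$. Fix $\kappa$ so that $C\kappa\le b$. The first summand of $G$ has eigenvalues $-4t$ and $t$. So $G$ has $N+1$ eigenvalues of modulus $4t$, and its only other non-zero eigenvalue is $t$, with eigenfunction $e=(u+2v)/\sqrt5$. Evaluating at $x$ and $y$ gives
\begin{equation}\label{Eq:Tau}
\tau:=t\,\|e^{[\alpha]}\|_\infty\|e^{[\beta]}\|_\infty\ge c\,\Phi(t),
\end{equation}
where $c=\frac45\kappa^2c_{F+Z}$ does not depend on $N$.

For (b) put $t=\kappa N^{-\nu_+}$, take $f\in U_{\sqrt t}$ from Step 1, define $u,z,v$ as before, and let
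\[
G=t\,v\otimes v+4t\,u\otimes u+4t\sum_p\varphi_p\otimes\varphi_p .
\]
This kernel is positive definite, and $\|G\|_{r,r}\le(\kappa+A\sqrt t)^2+4A^2t+CtN^{\nu_+}\le C\kappa$. Fix $\kappa$ as before. The eigenvalues have the same moduli as in (a), and \eqref{Eq:Tau} holds with $e=v$ and $\Phi_+$ in place of $\Phi$.

\emph{Step 3 (Summing the blocks).}
We treat (a); for (b) replace $\Phi,\nu$ by $\Phi_+,\nu_+$. Choose disjoint open cubes $D_n\subset D$. Construct blocks $G_n$ inductively, with data $N_n,t_n,\tau_n,e^{(n)}$. At stage $n$ use the cube $D_n$, let $F$ be the span of all earlier functions $u,v$, and use the bound $b_n$, where $b_1=1$ and $b_n=\min(b_{n-1}/2,\tau_{n-1}/4)$. Take $N_n$ so large that $4t_n<t_{n-1}$ if $n>1$, and that $N_n$ exceeds the total rank $M_n$ of the earlier blocks.

The series $h=\sum_nG_n$ converges in $C^{r,r}$, and the blocks act on mutually orthogonal subspaces of $H$. For $m=M_n+N_n+1$ we therefore have $|\lambda_m|=4t_n$, $\mu_m=t_n$ and
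\[
h-h_m=t_n\,e^{(n)}\otimes e^{(n)}+\sum_{l>n}G_l .
\]
The last sum has norm at most $\tau_n/2$, so $\Delta_m\ge\tau_n/2$. Since $N_n\le m\le3N_n$, it follows from \eqref{Eq:Tau} and \eqref{Eq:Doubling} that
\[
\Delta_m\ge c_n\max\{\Phi(\mu_m),\Phi(m^{-\nu}),\Phi(N_n^{-\nu})\},
\]
where $c_n>0$ is determined before $N_n$ is chosen. We may thus also require $N_n$ to be so large that $\omega_m\le c_n$.

Finally, suppose that $\Phi$ is unbounded. By $\Phi(t)\le1/t$ and \eqref{Eq:Doubling}, it is unbounded along the geometric sequence $2^{-id\nu}$, $i\in\N$. So we can require in addition that $c_n\Phi(N_n^{-\nu})\ge n$.
\end{proof}

\begin{Thrm}[Mercer's theorem without positive definiteness]\label{Thm:Criterion}
Let $\Theta$ be bounded and open, $0\le k\le r$ and $|\alpha|,|\beta|\le r$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every symmetric $h\in C^{r,r}$, the series \eqref{Eq:Exp} converges uniformly on $\ol\Theta\times\ol\Theta$ to $\partial^{[\alpha,\beta]}h$.
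\item[(ii)] For every symmetric $h\in C^{r,r}$, the partial sums of \eqref{Eq:Exp} are uniformly bounded.
\item[(iii)] The function $\Phi$ is bounded.
\item[(iv)] Inequality \eqref{Eq:GN} holds for some constant $C$.
\end{enumerate}
\end{Thrm}

\begin{proof}
Clearly (i) implies (ii). Theorem \ref{Thm:Lower}(a) shows that (ii) implies (iii). If (iii) holds, then $\Delta_m\le\eta_m\sup\Phi\to0$ by Theorem \ref{Thm:Upper}(a), which is (i).

If $\|f\|_H=1$ and $t=1/\|f\|_E$, then $f\in U_t$, and so $\|f^{[\alpha]}\|_\infty\|f^{[\beta]}\|_\infty\le\Phi(t)\|f\|_E$. Hence (iii) implies (iv). Conversely, (iv) bounds this product by $C/t$ on $U_t$, and Lemma \ref{Lem:Split}(b) gives $\Phi\le9C$.
\end{proof}

\begin{Ex}[Dependence on the geometry]
Let $\Theta$ be a bounded union of infinitely many balls, each at positive distance from the union of the others. Their indicator functions belong to $E$, have $E$-norm one, and tend to zero in $H$. So \eqref{Eq:GN} fails for $\alpha=\beta=0$. On this set, for any $k\le r$, some symmetric $C^{r,r}$ kernel has an expansion with unbounded partial sums.
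\end{Ex}

\subsection{Domains with the Cone Property}\label{Sub:Cone}

Put
\[
\theta_\alpha=\frac{\max(|\alpha|-\sigma,0)}{r-\sigma}\in[0,1],\qquad
\iota_\alpha=\begin{cases}1/2,&|\alpha|=\sigma,\\0,&\text{otherwise.}\end{cases}
\]
The following form of the Gagliardo-Nirenberg inequalities, including the logarithmic borderline case, is proved in the appendix.

\begin{Lem}\label{Lem:K}
If $\Theta$ has the cone property, then $K_\alpha(t)\asymp t^{-\theta_\alpha}(\log(2/t))^{\iota_\alpha}$ for $0<t\le1$.
\end{Lem}

To study absolute convergence we group the eigenvalues dyadically. After multiplying $h$ by a positive constant, we may assume $\|T\|_{H\to H}\le1$ and $\|T\|_{H\to E}\le1/2$. For $i\ge0$ let $I_i=\{j\mid 2^{-i-1}<|\lambda_j|\le2^{-i}\}$. Let $\Pi_i$ be the orthogonal projection onto $V_i=\mathrm{span}\{e_j\mid j\in I_i\}$, and set
\[
M_i^\alpha=\sup_x\Big(\sum_{j\in I_i}e_j^{[\alpha]}(x)^2\Big)^{1/2}=\sup\{\|f^{[\alpha]}\|_\infty\mid f\in V_i,\ \|f\|_H\le1\}.
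\]
A unit vector $f\in V_i$ equals $Tg$ with $\|g\|_H\le2^{i+1}$, so $\|f\|_E\le2^i$. Hence $M_i^\alpha\le K_\alpha(2^{-i})$, and
\begin{equation}\label{Eq:Block}
\sup_{x,y}\sum_{j\in I_i}|\lambda_je_j^{[\alpha]}(x)e_j^{[\beta]}(y)|\le2^{-i}M_i^\alpha M_i^\beta\le\Phi(2^{-i}).
\end{equation}
On the critical line $|\alpha|+|\beta|=s^*$ the right-hand side is not summable. The next lemma shows that, for $r>k$, few blocks can come close to this bound. Its comparison of a nearly triangular matrix with singular values is modelled on the analysis of greedy algorithms by DeVore, Petrova and Wojtaszczyk \cite{DPW}.

\begin{Lem}\label{Lem:Count}
Suppose that $\Theta$ has the cone property, $r>k$ and $\sigma<|\alpha|<r$. Let $h\in C^{r,r}$ be symmetric and normalised as above, and put $\theta=\theta_\alpha$. Then, for $0<\delta\le1$, the set $\Lambda=\{i\ge0\mid M_i^\alpha>(2^i\delta)^\theta\}$ satisfies
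\[
\#\Lambda\le C\,\delta^{-d/(r-k)}\log(2/\delta),
\]
with $C$ independent of $\delta$.
\end{Lem}

\begin{proof}
We have $0<\theta<1$. By Lemma \ref{Lem:K} and $K_\alpha(t)\le1/t$, there is $C_0\ge1$ with $K_\alpha(t)\le C_0t^{-\theta}$ for all $t>0$. Put $\vartheta=\theta/(1-\theta)$.

\emph{Step 1 (A smooth function for each block).}
We show that for $i\in\Lambda$ there is $w_i\in E$ with
\begin{equation}\label{Eq:wi}
\|w_i\|_E\le C,\qquad\|\Pi_iw_i\|_H\ge\delta/4,\qquad\|\Pi_lw_i\|_H\le C\delta^{-\vartheta}2^{i-l}\quad(l>i).
\end{equation}
Let $a=2^i\delta$. Choose a unit vector $f\in V_i$ and a point $x$ with $f^{[\alpha]}(x)>a^\theta$. Define $t_1>t_2>0$ by
\[
C_0t_1^{-\theta}=a^\theta/4,\qquad 2^iC_0t_2^{1-\theta}=a^\theta/4 .
\]
Thus $t_1=(4C_0)^{1/\theta}/a$ and $t_2=(\delta/(4C_0))^{1/(1-\theta)}/a$. Lemma \ref{Lem:Split}(a) gives $\ell_x^\alpha=J'g_n+\varrho_n$ for $n=1,2$, with $\|g_n\|\le C_0t_n^{-\theta}$ and $\|\varrho_n\|\le C_0t_n^{1-\theta}$. Since $\|f\|_E\le2^i$,
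\[
\la g_2-g_1,f\ra=f^{[\alpha]}(x)-\varrho_2(f)-\la g_1,f\ra\ge a^\theta/2 .
\]
The function $\psi=a^{1-\theta}(g_2-g_1)$ therefore satisfies
\[
\|\Pi_i\psi\|_H\ge a/2,\qquad\|\psi\|_H\le C2^i\delta^{-\vartheta},\qquad\|J'\psi\|_{E'}=a^{1-\theta}\|\varrho_1-\varrho_2\|\le C .
\]
Now $w_i=T\psi=BJ'\psi$ has the properties \eqref{Eq:wi}, because $B$ is bounded and $T$ commutes with each $\Pi_l$.

\emph{Step 2 (A determinant estimate).}
Let $L\ge1$ be an integer, and let $i_1<\dots<i_N$ be elements of $\Lambda$ with gaps at least $L$. The vectors $z_q=\Pi_{i_q}w_{i_q}/\|\Pi_{i_q}w_{i_q}\|_H$ are orthonormal. Consider the matrix $A_{pq}=\la w_{i_p},z_q\ra$ and the similar matrix $\widetilde A_{pq}=2^{L(q-p)/2}A_{pq}$. By \eqref{Eq:wi},
\[
\widetilde A_{pp}\ge\delta/4,\qquad|\widetilde A_{pq}|\le C\delta^{-\vartheta}2^{-L|q-p|/2}\quad(p\ne q).
\]
Here we used the first bound of \eqref{Eq:wi} for $q<p$ and the third for $q>p$. Choose $L\le C\log(2/\delta)$, independently of $N$, so that the off-diagonal absolute row sums are at most $\delta/8$. Gershgorin's theorem gives $|\det A|\ge(\delta/8)^N$.

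On the other hand, the $N$-th exterior power of $R\colon H^r\to H$ has norm $s_1(R)\cdots s_N(R)$. By Hadamard's inequality, \eqref{Eq:Widths} and $N!\ge(N/3)^N$,
\[
|\det A|\le\|w_{i_1}\wedge\dots\wedge w_{i_N}\|_{\wedge^NH}\le\prod_{p\le N}s_p(R)\,\|w_{i_p}\|_{H^r}\le\big(CN^{-(r-k)/d}\big)^N .
\]
Hence $N\le C\delta^{-d/(r-k)}$. Applying this to each residue class modulo $L$ proves the lemma.
\end{proof}

\begin{Thrm}[Exact ranges]\label{Thm:Cone}
Suppose that $\Theta$ has the cone property. Let $0\le k\le r$, $|\alpha|,|\beta|\le r$ and $s^*=r+k-d/2$.
\begin{enumerate}
\item[(a)] The series \eqref{Eq:Exp} converges uniformly to $\partial^{[\alpha,\beta]}h$ for every symmetric $h\in C^{r,r}$ if and only if
\[
|\alpha|+|\beta|<s^*,\qquad\text{or}\qquad|\alpha|+|\beta|=s^*\ \text{ and }\ |\alpha|,|\beta|<r .
\]
\item[(b)] It converges absolutely and uniformly for every symmetric $h\in C^{r,r}$ if and only if
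\[
|\alpha|+|\beta|<s^*,\qquad\text{or}\qquad|\alpha|+|\beta|=s^*,\ \ |\alpha|,|\beta|<r\ \text{ and }\ r>k+d .
\]
\end{enumerate}
\end{Thrm}

\begin{proof}
By symmetry we may assume $|\alpha|\le|\beta|$.

(a) By Theorem \ref{Thm:Criterion} we have to decide when $\Phi$ is bounded. If $|\alpha|<\sigma$, then $|\alpha|+|\beta|<s^*$ and $\Phi(t)\le K_\alpha(t)\le C$. If $|\alpha|\ge\sigma$, then Lemma \ref{Lem:K} gives
\[
\Phi(t)\asymp t^{(s^*-|\alpha|-|\beta|)/(r-\sigma)}\,(\log(2/t))^{\iota_\alpha+\iota_\beta}\qquad(0<t\le1).
\]
When $|\alpha|+|\beta|=s^*$, the logarithm is present exactly if $|\alpha|=\sigma$, that is, if $|\beta|=r$. This proves (a).

(b) Outside the range in (a), some kernel has unbounded partial sums. It remains to consider three cases.

\emph{Case 1: $|\alpha|+|\beta|<s^*$.} If $|\beta|<r$, then $\theta_\alpha+\theta_\beta<1$, and the bounds \eqref{Eq:Block} are summable. If $|\beta|=r$, then $|\alpha|<\sigma$. In that case $K_\alpha$ is bounded, so $\sum_je_j^{[\alpha]}(x)^2\le C$ for all $x$. By Step 1 in the proof of Theorem \ref{Thm:Upper},
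\[
\sum_{j>m}|e_j^{[\alpha]}(x)|\,|\lambda_je_j^{[\beta]}(y)|\le C\eps_m\to0 .
\]

\emph{Case 2: $|\alpha|+|\beta|=s^*$, $|\beta|<r$ and $r>k+d$.} Both $|\alpha|$ and $|\beta|$ lie in $(\sigma,r)$, and $\theta_\alpha+\theta_\beta=1$. The numbers $a_i=2^{-i}(M_i^\alpha)^{1/\theta_\alpha}$ are bounded by Lemma \ref{Lem:K}. Since $d/(r-k)<1$, Lemma \ref{Lem:Count} gives
\[
\sum_ia_i=\int_0^\infty\#\{i\mid a_i>\delta\}\,d\delta<\infty .
\]
The same holds for $b_i=2^{-i}(M_i^\beta)^{1/\theta_\beta}$. As $2^{-i}M_i^\alpha M_i^\beta=a_i^{\theta_\alpha}b_i^{\theta_\beta}\le a_i+b_i$, the assertion follows from \eqref{Eq:Block}.

\emph{Case 3: $|\alpha|+|\beta|=s^*$, $|\beta|<r$ and $r\le k+d$.} Take $x_0,u_n,v_n$ from Lemma \ref{Lem:Systems}. Then $\|u_n\|_E\le Cn$. Define
\[
h=\sum_{n\ge1}c_n(u_n\otimes v_n+v_n\otimes u_n),\qquad c_n=\frac{2^{-n(r-\sigma)}}{n\log(n+1)} .
\]
For $|\gamma|,|\gamma'|\le r$ we have
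\[
\|c_n\,u_n^{[\gamma]}\otimes v_n^{[\gamma']}\|_\infty\le\frac{C\,2^{-n(r-|\gamma'|)}}{\log(n+1)} .
\]
If $|\gamma'|<r$, these norms are summable. If $|\gamma'|=r$, they tend to zero, and at each point at most one term is non-zero. So the series converges in $C^{r,r}$. The non-zero eigenvalues of $T$ are $\pm c_n$. They are simple, with eigenfunctions $(u_n\pm v_n)/\sqrt2$. Since the $u_n$ vanish near $x_0$ and $|\alpha|+|\beta|-2\sigma=r-\sigma$,
\[
\sum_j|\lambda_je_j^{[\alpha]}(x_0)e_j^{[\beta]}(x_0)|=\sum_nc_nv_n^{[\alpha]}(x_0)v_n^{[\beta]}(x_0)\ge c\sum_n\frac1{n\log(n+1)}=\infty .\qedhere
\]
\end{proof}

Two special cases compare directly with \cite[Theorems 3.4 and 3.6]{Rad}.

\begin{Cor}\label{Cor:Threshold}
Suppose that $\Theta$ has the cone property.
\begin{enumerate}
\item[(a)] The $H^k$-expansion of every symmetric $h\in C^{k,k}$ converges uniformly to $h$ if and only if $k\ge d/4$. All these expansions converge absolutely and uniformly if and only if $k>d/4$.
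\item[(b)] The series \eqref{Eq:Exp} converges uniformly for all $|\alpha|,|\beta|\le k$ and all symmetric $h\in C^{r,r}$ if and only if $r\ge k+d/2$.
\end{enumerate}
\end{Cor}

\begin{proof}
Apply Theorem \ref{Thm:Cone}. In (a) we have $s^*=2k-d/2$. In (b) the most restrictive case is $|\alpha|=|\beta|=k$.
\end{proof}

\begin{Cor}[Optimal rates]\label{Cor:Rates}
Suppose that $\Theta$ has the cone property and that $h\in C^{r,r}$ is symmetric. Put $\iota=\iota_\alpha+\iota_\beta$.
\begin{enumerate}
\item[(a)] In the range of Theorem \ref{Thm:Cone}(a), with $p=1-\theta_\alpha-\theta_\beta$,
\[
\Delta_m=O\big(\mu_m^{p}\,|\log\mu_m|^\iota\big)\qquad\text{and}\qquad\Delta_m=o\big(m^{-\nu p}(\log m)^\iota\big).
\]
\item[(b)] If $h$ is positive definite, then for all $|\alpha|,|\beta|\le r$, with $p=1-(\theta_\alpha+\theta_\beta)/2$,
\[
\Delta_m=O\big(\mu_m^{p}\,|\log\mu_m|^\iota\big)\qquad\text{and}\qquad\Delta_m=o\big(m^{-\nu_+p}(\log m)^\iota\big).
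\]
Here $\nu_+p=\big(2r-\max(|\alpha|,\sigma)-\max(|\beta|,\sigma)\big)/d$.
\end{enumerate}
If any of these four rates is multiplied by a positive null sequence, the resulting estimate fails for some kernel of the respective class.
\end{Cor}

\begin{proof}
The estimates in terms of $\mu_m$ follow from Theorem \ref{Thm:Upper} and Lemma \ref{Lem:K}. The operator $T_{h,r}$ on $H^r(\Theta)$ is Hilbert-Schmidt, so $s_n(T_{h,r})=o(n^{-1/2})$. In case (b) it is nuclear, so $s_n(T_{h,r})=o(n^{-1})$. For $r>k$ the definitions give $T=RT_{h,r}R^*$, and hence $s_{3n}(T)\le s_n(R)^2s_n(T_{h,r})$. By \eqref{Eq:Widths} we conclude, for all $r\ge k$, that $\mu_m=o(m^{-\nu})$ in (a) and $\mu_m=o(m^{-\nu_+})$ in (b). This gives the estimates in terms of $m$ when $p>0$. When $p=0$ we have $\iota=0$, and the claim $\Delta_m\to0$ has already been proved. For the last assertion, apply Theorem \ref{Thm:Lower} to the square root of the given null sequence.
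\end{proof}

\begin{Rem}[Weakly differentiable kernels]
Theorem 3.4 of \cite{Rad} only assumes that $h\in H^{k,k}$, that is, that the mixed weak derivatives up to order $k$ in each variable are square integrable. For that class a simple argument suffices. If $\Theta$ has the cone property and $|\alpha|,|\beta|<k-d/2$, the Sobolev embedding and Bessel's inequality give $\sum_je_j^{[\alpha]}(x)^2\le C$ on $\Theta$, and likewise for $\beta$. Hence
\[
\sup_{x,y\in\Theta}\sum_{j>m}|\lambda_je_j^{[\alpha]}(x)e_j^{[\beta]}(y)|\le C\,|\lambda_{m+1}| .
\]
So $k>d/2$ is enough for absolute uniform convergence on $H^{k,k}$. For $k\le d/2$ the eigenfunctions of such a kernel may be unbounded. The threshold $d/4$ therefore does not extend from $C^{k,k}$ to $H^{k,k}$.
\end{Rem}

\section{Applications to Stochastic Processes}\label{Sec:KL}

Let $(X_t)_{t\in\Theta}$ be a measurable centred second order random field with covariance kernel $h\in C^{r,r}$. By \cite[Theorem 4.8 and its proof]{Rad}, $X$ is a square integrable random element of $H$ with covariance operator $T$. Let $Z_j=\la X,e_j\ra$, and let $X^{(\alpha)}$ denote the mean square derivative of order $\alpha$. The uniform mean square error of the KL expansion in $H^k$ is
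\[
\mathcal E_m^\alpha=\sup_{t\in\Theta}\EE\Big|X_t^{(\alpha)}-\sum_{j\le m}Z_j\,e_j^{[\alpha]}(t)\Big|^2 .
\]

\begin{Thrm}[Rates for the KL representation]\label{Thm:KL}
Let $|\alpha|\le r$. On every bounded open set,
\[
\mathcal E_m^\alpha\le\max(1,\|h\|_{r,r})\,\lambda_{m+1}K_\alpha\big(\sqrt{\lambda_{m+1}}\big)^2 .
\]
If $\Theta$ has the cone property, then
\[
\mathcal E_m^\alpha=\begin{cases}
o\big(m^{-2(r-|\alpha|)/d}\big),&|\alpha|>k-d/2,\\
o\big(m^{-2(r-|\alpha|)/d}\log m\big),&|\alpha|=k-d/2,\\
o\big(m^{-1-2(r-k)/d}\big),&|\alpha|<k-d/2.
\end{cases}
\]
Each of these estimates fails for some Gaussian field with covariance in $C^{r,r}$ if its rate is multiplied by a prescribed positive null sequence.
\end{Thrm}

\begin{proof}
We have $\EE[Z_iZ_j]=\la Te_i,e_j\ra$ and $\EE[X_tZ_j]=\lambda_je_j(t)$. The second identity holds almost everywhere because $\EE[Z_jX]=Te_j$, and then everywhere by mean square continuity. Thus $X-\sum_{j\le m}Z_je_j$ has covariance $h-h_m$, and its mean square derivative at $t$ has variance $Q_m(\ell_t^\alpha,\ell_t^\alpha)$. Since $Q_m\ge0$, we obtain $\mathcal E^\alpha_m=\Delta_m^{\alpha,\alpha}$. The upper bounds now follow from Theorem \ref{Thm:Upper}(b) and Corollary \ref{Cor:Rates}(b). Every continuous positive definite kernel is the covariance of a measurable centred Gaussian field, so Theorem \ref{Thm:Lower}(b) gives the last assertion.
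\end{proof}

\begin{Rem}[Choice of the order $k$]
For $|\alpha|<k-d/2$ and under the cone property, Theorem \ref{Thm:KL} replaces the tail sum $\sum_{j>m}\lambda_j$ in \cite[Corollary 4.9]{Rad} by its first term. It also shows a cost of raising $k$. For fixed $r$ and $\alpha$, the worst-case rate does not depend on $k$ as long as $k<|\alpha|+d/2$, and it becomes strictly slower as $k$ increases beyond that value.
\end{Rem}

\appendix
\section{Additional results and proofs}

\begin{Lem}\label{Lem:Systems}
There are a point $x_0\in\Theta$ and functions $u_n,v_n\in E$, $n\in\N$, which together form an orthonormal system in $H$ and have the following properties.
\begin{enumerate}
\item[(a)] $\|v_n^{[\gamma]}\|_\infty\asymp2^{n(|\gamma|-\sigma)}$ for $|\gamma|\le r$, and $v_n^{[\gamma]}(x_0)\asymp2^{n(|\gamma|-\sigma)}$ for $|\gamma|<r$. If $|\gamma|=r$, then at each point at most one of the functions $v_n^{[\gamma]}$ is non-zero.
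\item[(b)] The $u_n$ vanish near $x_0$, and $\|u_n\|_E\le Cn^{(r-k)/d}$.
\end{enumerate}
\end{Lem}

\begin{proof}
Choose a ball $\BB_\rho(x_0)$ and a cube whose closures are disjoint subsets of $\Theta$. The $v_n$ will be supported in the ball and the $u_n$ in the closed cube. Within each family, orthogonality will follow from the identity
\begin{equation}\label{Eq:Parts}
\la w,P\ra=\int w\sum_{|\gamma|\le k}(-1)^{|\gamma|}\partial^{2\gamma}P,
\end{equation}
valid for $w\in C_c^r(\Theta)$ and polynomials $P$.

(a) Take a non-zero $\varphi\in C_c^\infty(\BB_1(0))$ that equals $\sum_{|\gamma|<r}x^\gamma/\gamma!$ on $\BB_{1/2}(0)$ and whose moments of order less than $r$ vanish. The moments can be corrected by a test function supported in the remaining annulus. Let $v_n$ be the $H$-normalised positive multiple of $\varphi(2^n(x-x_0)/\rho)$. The norm before normalisation is comparable to $2^{n\sigma}$, which gives the estimates. The derivatives of order $r$ vanish outside disjoint annuli. If $n'>n$, then $v_n$ is a polynomial of degree less than $r$ on the support of $v_{n'}$, so $\la v_{n'},v_n\ra=0$ by \eqref{Eq:Parts}.

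(b) Use coordinates in which the cube is $[0,1]^d$; this only changes constant coefficients in \eqref{Eq:Parts} and constants in the estimates. Let $L\ge2r+4$ be a power of two. Take the backward difference of order $r+2$ of the cardinal B-spline of degree $r+1$, and rescale its argument by $L$. The result is a non-zero $\chi\in C^r(\R)$, supported in $[0,1]$, whose moments up to order $r+1$ vanish, and which is a polynomial of degree at most $r+1$ on each interval $[l/L,(l+1)/L]$. Put $\Psi(x)=\chi(x_1)\cdots\chi(x_d)$. For $i\ge0$ and $l\in\{0,\dots,L^i-1\}^d$, let $\Psi_{i,l}$ be the $H$-normalised multiple of $\Psi(L^ix-l)$. Then $\|\Psi_{i,l}\|_E\le CL^{i(r-\sigma)}$.

Functions of the same level $i$ are supported in cubes with disjoint interiors. If $i'>i$, then $\Psi_{i,l}$ is a polynomial of degree at most $r+1$ in each variable on the cube supporting $\Psi_{i',l'}$. By \eqref{Eq:Parts}, the whole family is orthonormal. Apply the normalised Sylvester-Hadamard matrix of order $L^{id}$ to the functions of level $i$. This preserves orthonormality, and the new functions have $E$-norm at most $CL^{i(r-\sigma)-id/2}=CL^{i(r-k)}$. Enumerate them level by level as $u_1,u_2,\dots$. A function of level $i$ receives an index $n>L^{(i-1)d}$, which proves (b).
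\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:K}]
For $|\alpha|=r$ the upper bound is $K_\alpha(t)\le1/t$. Let $|\alpha|<r$ and $f\in U_t$. It suffices to estimate $f^{[\alpha]}$ on each set $\Theta_i$ from Remark \ref{Rem:Ext}. The extension $F$ of $f|_{\Theta_i}$ satisfies $\|F\|_{H^k(\R^d)}\le C$ and $\|F\|_{W^{r,\infty}(\R^d)}\le C/t$. Let $\chi$ be a Schwartz function whose Fourier transform is supported in the unit ball and equals one near the origin, and put $\chi_\rho=\rho^{-d}\chi(\cdot/\rho)$. Taylor's formula gives
\[
\|\partial^\alpha F-\chi_\rho*\partial^\alpha F\|_\infty\le C\rho^{r-|\alpha|}/t .
\]
Fourier inversion and the Cauchy-Schwarz inequality give
\[
\|\chi_\rho*\partial^\alpha F\|_\infty\le C\Big(\int_{|\xi|\le1/\rho}(1+|\xi|^2)^{|\alpha|-k}\,d\xi\Big)^{1/2}.
\]
Choose $\rho=t^{1/(r-\sigma)}$. The first bound becomes $C\rho^{\sigma-|\alpha|}$. The second is at most $C$, $C\sqrt{\log(2/\rho)}$ or $C\rho^{\sigma-|\alpha|}$, according as $|\alpha|<\sigma$, $|\alpha|=\sigma$ or $|\alpha|>\sigma$. This proves the upper bound.

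By the monotonicity of $K_\alpha(t)$ and $tK_\alpha(t)$, the lower bound need only be checked at $t_n=2^{-n(r-\sigma)}$. For $|\alpha|<\sigma$ use $K_\alpha(t_n)\ge K_\alpha(1)>0$. By Lemma \ref{Lem:Systems}(a), both $v_n$ and $n^{-1/2}(v_1+\dots+v_n)$ belong to $CU_{t_n}$. For $|\alpha|>\sigma$ the first function gives $K_\alpha(t_n)\ge c\,t_n^{-\theta_\alpha}$. For $|\alpha|=\sigma$, evaluating the derivative of the second at $x_0$ gives $K_\alpha(t_n)\ge c\sqrt n$.
\end{proof}

\end{document}
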